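# False lock in recursive ECF identification of linear systems driven by Lévy processes

Claude

*Autonomous unpublished manuscript*

Gerencsér and Mánfay [6] identify a linear system driven by a Lévy process with a recursive empirical characteristic function (ECF) method, designed to be more accurate than the prediction error (PE) method. Their theorems assume that the true parameter attracts every trajectory of the associated ODE in the working domain. The off-line theory [5] likewise assumes that the asymptotic equation has a single root. For the PE method applied to ARMA systems, the absence of false roots is a theorem of Åström and Söderström [2]. In this paper we ask for which Lévy processes the ECF equation inherits this property.

For zero-mean noise with all moments finite, a symmetric set of frequencies and optimal weights, the answer is: for Brownian motion and for no other. If such a noise has jumps, then for any frequencies and any weighting of them there are stable false roots, for an open set of systems of every large order. Under a non-vanishing condition on the weights, order 2 suffices when the noise is skewed and order 4 when it is not, and the number of false roots can grow faster than exponentially with the order. The proofs cover other smooth criteria, including exact maximum likelihood for logistic noise. Symmetric stable noise is treated separately. In all cases a non-linear score generates overtones of a resonance of the system, and the model locks onto them.

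Earlier work on uniqueness mostly concerns the quadratic criterion, see [2], [10] and recently [9]. The multimodality reported in [1] and [11] occurs in finite samples, and that in [8] comes from admitting non-causal models. Here the sample is infinite, the order is correct, and all systems are stable and inverse stable. The picture of locking onto a harmonic is borrowed from phase-locked loops, see [4].

## 1 General estimation scheme

Let $e_n$ be the increments of a Lévy process over consecutive intervals of equal length, with known characteristic function $\varphi$. Except in Section 3 we make the standing assumption of [5].

**Condition 1.1.** $\mathbb Ee_n=0$, $\sigma^2=\mathbb Ee_n^2>0$, and all moments of $e_n$ are finite.

Let $\kappa_j$ be the cumulants of $e_n$. For $j\ge3$ they are proportional to the moments of the Lévy measure. Hence either the process is a Brownian motion, or it has jumps and all even cumulants are positive.

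Let $\Theta_r\subset\mathbb R^{2r}$ be the set of coefficient vectors of real polynomials $a,b$ of degree at most $r$, with $a(0)=b(0)=1$ and no zeros in $|z|\le1$. Put $A(\theta,z)=b(z)/a(z)$, where $z$ is the backward shift. We call $\theta$ *minimal* if this rational function has degree $r$. Minimal parameters are open and dense in $\Theta_r$.

The data are $y=A(\theta^*,z)e$. The stationary residual $\varepsilon(\theta)=A(\theta,z)^{-1}y$, taken at time 0, is
$$\varepsilon=e_0+Y,\qquad Y=\sum_{k\ge1}c_ke_{-k},\qquad c(z)=\sum_{k\ge0}c_kz^k=\frac{A(\theta^*,z)}{A(\theta,z)}.$$
Parameter subscripts denote derivatives, and $\dagger$ denotes the conjugate transpose. Fix distinct non-zero frequencies $u_1,\dots,u_M$ and define
$$g_l(\theta)=\mathbb E\big[(e^{iu_l\varepsilon}-\varphi(u_l))\varepsilon_\theta\big],\qquad G_l(\theta)=\mathbb E\big[iu_le^{iu_l\varepsilon}\varepsilon_\theta\varepsilon_\theta^T\big],\qquad R(\theta)=\mathbb E[\varepsilon_\theta\varepsilon_\theta^T].$$
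Stack the blocks $g_l$ and $G_l$ into $g$ and $G$. The matrix $R(\theta)$ is positive definite for minimal $\theta$. Also $G(\theta^*)=\psi\otimes R(\theta^*)$, where $\psi_l=iu_l\varphi(u_l)\neq0$.

The *ECF equation* of [6, Section 3] is $\operatorname{Re}G(\theta^*)^\dagger K^{-1}g(\theta)=0$, where we take real parts because $\theta$ is real. We use $K=K_0\otimes K_1$, with both factors positive definite and $K_1$ real. This includes the optimal weight $C\otimes R(\theta^*)$, where $C_{kl}=\varphi(u_k-u_l)-\varphi(u_k)\varphi(-u_l)$. For minimal $\theta^*$ the equation becomes
$$\operatorname{Re}\sum_lw_lg_l(\theta)=0,\qquad w=\frac{\psi^\dagger K_0^{-1}}{\psi^\dagger K_0^{-1}\psi}.\tag{1}$$
With on-line residuals $\hat\varepsilon_n$, the corresponding stochastic Newton method is the following.

**Algorithm 1** [Recursive ECF method]
$$\begin{aligned}\hat\theta_n&=\hat\theta_{n-1}-\tfrac1n\hat R_{n-1}^{-1}\operatorname{Re}\sum_lw_l\big(e^{iu_l\hat\varepsilon_n}-\varphi(u_l)\big)\hat\varepsilon_{\theta n},\\ \hat R_n&=\hat R_{n-1}+\tfrac1n\big(\hat\varepsilon_{\theta n}\hat\varepsilon_{\theta n}^T-\hat R_{n-1}\big).\end{aligned}$$

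This recursion uses the known product form of $G(\theta^*)$. Algorithm 2 of [6] estimates $G$ freely, and we return to it in Section 5.

Since $\mathbb E\varepsilon_\theta=0$, the left side of (1) is the gradient of
$$W(\theta)=\mathbb E\Lambda(Y),\qquad \Lambda(x)=\operatorname{Re}\sum_l w_l\psi_l\frac{e^{iu_lx}}{(iu_l)^2}.\tag{2}$$
Thus the associated ODE is
$$\dot\theta=-R^{-1}W_\theta(\theta),\qquad \dot R=R(\theta)-R.\tag{3}$$
In (2) we have $\Lambda''(0)=1$. Any criterion $\mathbb E\ell(\varepsilon)$ also has the form $\mathbb E\Lambda(Y)$, with $\Lambda(x)=\mathbb E\ell(e_0+x)$, so we allow a general $\Lambda$.

**Condition 1.2.** $\Lambda$ is smooth, each of its derivatives is bounded by a polynomial, and $\Lambda''(0)>0$.

**Definition 1.1.** A *false minimum* is a minimal $\theta\ne\theta^*$ at which $W_\theta=0$ and $W_{\theta\theta}$ is positive definite.

A false minimum gives an exponentially stable equilibrium of (3), because the Jacobian there is block triangular with diagonal blocks $-R^{-1}W_{\theta\theta}$ and $-I$. Since $W$ is smooth in $(\theta,\theta^*)$, false minima persist under small changes of $\theta^*$.

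We will use the result of [2] in the following form.

**Theorem 1.1** (Åström and Söderström). *If $\theta,\theta^*\in\Theta_r$ are minimal and $\mathbb E[\varepsilon(\theta)\varepsilon_\theta(\theta)]=0$, then $\theta=\theta^*$.*

## 2 ECF for linear systems driven by Brownian motion

Suppose that the noise is Gaussian, that the frequencies are $\pm v_1,\dots,\pm v_{M/2}$, and that $K_0=C$. After rescaling, $\sigma=1$. Gaussian integration by parts gives
$$W_\theta=\mathbb E\Lambda''(Y)\cdot\mathbb E[\varepsilon\varepsilon_\theta].$$
We show that the scalar factor is always positive, although the optimal weights may have both signs.

Here $C_{kl}=\varphi(u_k)\varphi(u_l)(e^{u_ku_l}-1)$, and $wC=\gamma\psi^\dagger$ with $\gamma>0$. So the numbers $\zeta_l=iw_l\varphi(u_l)$ solve
$$\sum_l\zeta_l(e^{u_ku_l}-1)=\gamma u_k .$$
The solution is unique, hence real and odd in the frequency. Put $x_j=v_j^2$, and let $\mu_j$ be the sum of $w_l\psi_l=\zeta_lu_l$ over $u_l=\pm v_j$. Then $S\mu=\gamma\mathbf 1$, where
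$$S_{ij}=\frac{\sinh v_iv_j}{v_iv_j}=\sum_{k\ge0}\frac{(x_ix_j)^k}{(2k+1)!}$$
is positive definite. With $\tau=\mathbb EY^2/2$ and $\mathbf f=(e^{-\tau x_j})_j$ we obtain
$$\mathbb E\Lambda''(Y)=\gamma\,\mathbf 1^TS^{-1}\mathbf f=\gamma\,(D\mathbf 1)^T(DSD^T)^{-1}D\mathbf f.\tag{4}$$
Here $D$ is the triangular matrix whose $j$-th row takes the divided difference at $x_1,\dots,x_j$. Thus $D\mathbf 1=(1,0,\dots,0)^T$. Also $(-1)^{j-1}(D\mathbf f)_j\ge0$, with strict inequality for $j=1$.

We have $DSD^T=X\operatorname{diag}(1/(2k+1)!)X^T$, where $X_{jk}$ is the complete symmetric polynomial of degree $k-j+1$ in $x_1,\dots,x_j$. This is the total weight of the lattice paths from $(-k,1)$ to $(0,j)$, when a step $(1,1)$ has weight 1 and a step $(1,0)$ at height $i$ has weight $x_i$. Vertex-disjoint paths cannot cross, so all minors of $X$ are non-negative by the Lindström–Gessel–Viennot lemma [7]. By the Cauchy–Binet formula the same holds for $DSD^T$.

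Cramer's rule now gives $(-1)^{j-1}[(DSD^T)^{-1}]_{1j}\ge0$, with strict inequality for $j=1$. Hence (4) is positive, and Theorem 1.1 yields the following result.

**Theorem 2.1.** *Let the noise be Gaussian, the set of frequencies symmetric, and $K_0=C$. Then for every $r$ and every minimal $\theta^*\in\Theta_r$, the only minimal solution of (1) is $\theta^*$.*

## 3 ECF for linear systems driven by symmetric stable processes

The locking mechanism is easiest to see for $\varphi(u)=e^{-|u|^\alpha}$ with $0<\alpha<2$. Then $\varepsilon(\theta)$ has the law of $V(\theta)^{1/\alpha}e_0$, where $V(\theta)=\sum_{k\ge0}|c_k|^\alpha$.

Take a system resonant at $\pi/4$ and models resonant at its third harmonic:
$$A(\theta^*,z)=1+\eta\delta\sum_{k\ge1}e^{-\delta k}\cos\frac{\pi k}4\,z^k,\qquad \frac1{A(\theta,z)}=1-\eta\delta\sum_{k\ge1}\operatorname{Re}\big(\zeta e^{-\tau\delta k}e^{3\pi ik/4}\big)z^k.$$
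Let $(\zeta,\tau)$ range over a closed ball $U\subset\mathbb C^2$ on which $\zeta\ne0$ and $\operatorname{Re}\tau>0$. Fix $\eta>0$ so small that both perturbations of 1 have $\ell^1$-norm below $1/2$ for all $\delta>0$. For small $\delta$ both parameters are minimal elements of $\Theta_2$, and $(\zeta,\tau)$ are local coordinates on $\Theta_2$.

The convolution of the two perturbations consists of geometric sums whose ratios stay away from 1. Its $k$-th term is therefore $O(\delta^2e^{-\gamma\delta k})$ for some $\gamma>0$. Grouping the indices modulo 4 gives Riemann sums, and as $\delta\to0$, uniformly on $U$,
$$\frac{V-1}{\eta^\alpha\delta^{\alpha-1}}\to\frac14\int_0^\infty e^{-\alpha t}\,\Psi\big(\zeta e^{-(\tau-1)t}\big)\,dt,\tag{5}$$
where
$$\Psi(x+iy)=|1-x|^\alpha+|y|^\alpha+2^{-\alpha/2}\big(|1+x+y|^\alpha+|1+x-y|^\alpha\big).$$

The function $\Psi$ has a unique minimizer $\zeta_\alpha$, and $\zeta_\alpha\ne0$. For $\alpha>1$ this follows from strict convexity and $\partial_x\Psi(0)=\alpha(2^{1-\alpha/2}-1)\ne0$. For $\alpha\le1$ the function is coercive, and concave on each cell cut out by the four lines on which its terms vanish. So it suffices to compare the vertices $-1$, $1$ and $1\pm2i$. The values there are $2^\alpha$, $2^{1+\alpha/2}$ and $2^\alpha+2^{3\alpha/2}$, whence $\zeta_\alpha=-1$.

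The limit in (5) is therefore minimized only at $(\zeta_\alpha,1)$. If $U$ is centred at this point, then for small $\delta$ the minimum of $V$ over $U$ is interior. We have proved:

**Theorem 3.1.** *For every $0<\alpha<2$ there is a minimal $\theta^*\in\Theta_2$ such that $V$ has a local minimum at a minimal $\theta\ne\theta^*$.*

This $\theta$ locally minimizes every finite criterion $\mathbb E\ell(\varepsilon)$ with $\ell$ an increasing function of $|x|$, including the negative log-likelihood. For $\alpha>1$ we have $g_l=(iu_l)^{-1}\partial_\theta e^{-|u_l|^\alpha V}$, so the false model satisfies the ECF moment conditions at all frequencies at once.

## 4 General scheme for sharply resonant systems

With finite variance the overtones are much weaker than the fundamental. They can trap the model only where the second-order correlations of the data exert almost no pull. We construct systems for which this happens near $z=1$, and compute the limit of $W$ there.

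Call a real rational function $F(s)$ *admissible* if it vanishes at infinity and has all its poles in $\operatorname{Re}s<0$. Its *order* is the number of its poles, counted with multiplicity. The corresponding lower-case letter denotes its inverse Laplace transform.

**Condition 4.1.** $P\neq0$ is admissible of order $n_P$, $P(s)=O(|s|^{-\varrho})$ at infinity for some $\varrho\ge2$, and $1+2\operatorname{Re}P>0$ on the imaginary axis.

Spectral factorization gives
$$1+P(s)+P(-s)=(1+Q(s))(1+Q(-s)),\tag{6}$$
where $Q$ is admissible with the same poles as $P$, and $1+Q$ has no zeros in $\operatorname{Re}s\ge0$. For small $\delta>0$ define $Q_\delta$ in the same way from $(1-\delta s)P(s)$. By continuity of roots, the coefficients of $Q_\delta$ tend to those of $Q$.

We place the resonance at one of two frequencies $\omega$, using the following data:

| $\omega$ | $\chi(z)$ | $\mu$ |
|---|---|---|
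| $\pi$ | $\dfrac{1+z}{1-z}$ | $2$ |
| $2\pi/3$ | $\dfrac{1+z+z^2}{1-z^2}=\dfrac34\,\dfrac{1+z}{1-z}+\dfrac14\,\dfrac{1-z}{1+z}$ | $1$ |

In both cases $\chi$ maps the unit disc into the right half-plane and the unit circle into $i\mathbb R\cup\{\infty\}$. It has a pole at 1, and $\chi(0)=1$, $\chi(\infty)=-1$. Its $2/\mu$ zeros are the points $e^{\pm i\omega}$, where $z\chi'(z)=-1/\mu$. Hence
$$H(z)=\frac{1+Q_\delta(\chi(z)/\delta)}{1+Q_\delta(1/\delta)}$$
is stable and inverse stable, with $H(0)=1$ and degree at most $r_0=2n_P/\mu$.

On the unit circle,
$$|H|^2=v_\delta(1+\rho+\bar\rho),\qquad \rho(z)=(1-\chi(z))P(\chi(z)/\delta),$$
with a constant $v_\delta\to1$. The purpose of the construction is that
$$\rho(0)=0,\qquad \rho(z)=O(\delta^{2\varrho-1})\quad\text{for }|z-1|=O(\delta).\tag{7}$$
Indeed, for such $z$ we have $1/\chi=O(\delta)$ and $\rho=O(\delta^\varrho|\chi|^{1-\varrho})$.

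*Three estimates.* Write $F^\delta(z)=F\big((1-z)/(\delta z)\big)$, and let $[\,\cdot\,]_k$ be the $k$-th Taylor coefficient at 0. Fix a simple closed contour $\Gamma$ in $\operatorname{Re}s<0$ around the poles of $P$. Let $F$ range over admissible functions that have their poles inside $\Gamma$ and are uniformly bounded on $\Gamma$. The symbol $o_k$ denotes any quantity bounded by $o(1)e^{-\gamma\delta k}$ for some $\gamma>0$, uniformly in $k\ge1$ and $F$, as $\delta\to0$. We claim that
$$[H]_k=\delta\big(2q(\mu\delta k)\cos k\omega+o_k\big),\tag{8}$$
$$[HF^\delta]_k=\delta\big(f(\delta k)+o_k\big),\tag{9}$$
$$\sum_k[H]_k[HF^\delta]_k=O(\delta^{2\varrho}).\tag{10}$$

For (8), the local inverses of $\chi$ at its zeros are $Z(x)=e^{\mp i\omega}\exp(-\mu x+O(x^2))$. The curves $Z(\delta\Gamma)$ enclose all poles of $H$, and $H$ is bounded at infinity. The residue theorem gives, for $k\geq1$,
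$$[H]_k=-\frac{\delta}{1+Q_\delta(1/\delta)}\sum_Z\frac1{2\pi i}\oint_\Gamma Q_\delta(s)\,Z(\delta s)^{-k}\,\frac{Z'(\delta s)}{Z(\delta s)}\,ds.$$
Now use $Z'/Z\to-\mu$, $Z(\delta s)^{-k}=e^{\pm ik\omega}e^{\mu\delta ks}+o_k$ and $q(t)=\frac1{2\pi i}\oint_\Gamma Q(s)e^{st}ds$.

For (9), Cauchy's formula gives
$$[F^\delta]_k=\frac\delta{2\pi i}\oint_\Gamma F(s)(1+\delta s)^{k-1}ds=\delta\big(f(\delta k)+o_k\big).\tag{11}$$
Together with (8), this yields
$$[(H-1)F^\delta]_k=2\delta^2\sum_{0<j<k}q(\mu\delta j)f(\delta(k-j))\cos j\omega+\delta\,o_k .$$
The partial sums of $\cos j\omega$ are bounded. Summation by parts therefore bounds the sum over $j$ by $O((1+\delta k)e^{-\gamma\delta k})$, which proves (9).

Finally, by Parseval's identity, (11) and $F^\delta(0)=\rho(0)=0$, the left side of (10) equals
$$v_\delta\sum_{k\ge1}[\rho]_k[F^\delta]_k=\frac{v_\delta\,\delta}{2\pi i}\oint_\Gamma F(s)\frac{\rho(1+\delta s)}{1+\delta s}\,ds.$$
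So (10) follows from (7).

*The system and the models.* Let $r\ge r_0$, and fix an admissible $F_0$ of order at most $r-r_0$, possibly zero. Parametrize the admissible functions $F(\xi)$ of order $r$ by the coefficients $\xi\in\mathbb R^{2r}$ of their numerator and monic denominator. Let $\xi$ range over a closed ball $U$ of such parameters, and let $\Gamma$ also enclose the poles of $F_0$ and of all these $F(\xi)$. For a positive $\lambda=\lambda(\delta)\to0$ put
$$A(\theta^*,z)=\frac{H(z)}{1-\lambda F_0^\delta(z)},\qquad A(\theta,z)=\frac1{1-\lambda F(\xi)^\delta(z)}.$$
By (11) the functions $F^\delta$ are uniformly bounded on the closed disc, so $\theta,\theta^*\in\Theta_r$ for small $\delta$. The parameter $\theta$ is minimal. Multiplying the numerator and denominator of $F(\xi)^\delta$ by $(\delta z)^r$ shows that $\xi\mapsto\theta$ is an invertible affine map.

We have $c=H(1-\lambda\tilde F^\delta)$ with $\tilde F=(F(\xi)-F_0)/(1-\lambda F_0)$. Estimates (9) and (10) apply to $\tilde F$ and its $\xi$-derivatives. Let $\partial$ be any $\xi$-derivative of order one or two, and from now on write $f=f(\xi,t)$. Then
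$$c_k=\delta\big(2q(\mu\delta k)\cos k\omega+o_k\big),\qquad \partial c_k=-\lambda\delta\big(\partial f(\delta k)+o_k\big).\tag{12}$$
In particular $c\ne1$, so $\theta\neq\theta^*$.

Put $Y^0=\sum_{k\ge1}[H]_ke_{-k}$. Each moment norm of $\sum x_ke_{-k}$ is at most a constant times $\|x\|_{\ell^2}$, by the Marcinkiewicz–Zygmund inequality. Writing $O_M$ for a bound in every moment norm, we get
$$Y=O_M(\delta^{1/2}),\qquad Y-Y^0=O_M(\lambda\delta^{1/2}),\qquad\partial Y=O_M(\lambda\delta^{1/2}).\tag{13}$$

The next condition matches $\lambda$ to the strength of the overtones. Let
$$B_d(\delta)=\frac{\kappa_{d+1}}{d!}\,\mathbb E\Lambda^{(d+1)}(Y^0),\qquad B=\sigma^2\Lambda''(0).$$
Note that $B_d(\delta)$ does not depend on $\lambda$, and tends to $\kappa_{d+1}\Lambda^{(d+1)}(0)/d!$.

**Condition 4.2.** There is an integer $m$ with $2\le m<2\varrho$ such that, along a sequence $\delta\to0$, we have $\lambda\to0$, $\delta^{m-1}=O(\lambda)$, and the finite limits $\beta_d=\lim\delta^{d-1}B_d(\delta)/\lambda$ exist for $2\le d\le m$.

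Let $a_d$ be the mean of $\cos^d k\omega$ over a period in $k$, and define
$$T(t)=\sum_{d=2}^m\beta_da_d\big(2q(\mu t)\big)^d,\qquad J(\xi)=\int_0^\infty\Big(\frac B2(f-f_0)^2-T\,(f-f_0)\Big)dt.$$

*The limit of the criterion.* We use the cumulant expansion
$$\mathbb E[e_{-k}\Lambda'(Y)]=\sum_{d=1}^m\frac{\kappa_{d+1}}{d!}\,\mathbb E\Lambda^{(d+1)}(Y)\,c_k^d+O(|c_k|^{m+1}),\tag{14}$$
familiar from Stein's method, see [3]. To verify it, note that
$$\mathbb E[e_0\,\phi(e_0)]=\sum_{d=1}^m\frac{\kappa_{d+1}}{d!}\,\mathbb E\phi^{(d)}(e_0)$$
for polynomials $\phi$ of degree at most $m$, by the recursion between moments and cumulants. Condition on $Y'=Y-c_ke_{-k}$, and apply this identity to the Taylor polynomial of $x\mapsto\Lambda'(Y'+c_kx)$. The Taylor remainder and its first $m$ derivatives are bounded by $|c_k|^{m+1}$ times a fixed polynomial in $|x|$ and $|Y'|$. This gives (14).

By (13), the coefficient of $c_k^d$ in (14) is $B_d(\delta)+O(\lambda\delta^{1/2})$. Also $\delta^{m+1}=o(\lambda\delta)$. Hence (12) gives
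$$\mathbb E[e_{-k}\Lambda'(Y)]=\tilde Bc_k+\lambda\delta\Big(\sum_{d=2}^m\beta_d\big(2q(\mu\delta k)\cos k\omega\big)^d+o_k\Big),$$
where $\tilde B=\sigma^2\mathbb E\Lambda''(Y)\to B$ does not depend on $k$.

Multiply by $\partial c_k$ and sum over $k$. The second term produces a Riemann sum, equal to $-\lambda^2\delta\big(\int T\,\partial f+o(1)\big)$. For the first term, (9) and (10) give
$$\begin{aligned}\sum_kc_k\,\partial c_k&=-\lambda\sum_k[H]_k[H\,\partial\tilde F^\delta]_k+\lambda^2\sum_k[H\tilde F^\delta]_k[H\,\partial\tilde F^\delta]_k\\&=O(\lambda\delta^{2\varrho})+\lambda^2\delta\Big(\int(f-f_0)\,\partial f+o(1)\Big).\end{aligned}$$
Since $m<2\varrho$, we have $\lambda\delta^{2\varrho}=o(\lambda^2\delta)$. Therefore, uniformly on $U$,
$$\frac{\mathbb E[\Lambda'(Y)\,\partial Y]}{\lambda^2\delta}\to\int\big(B(f-f_0)-T\big)\,\partial f .$$
Moreover, (12), (13) and Hölder's inequality give
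$$\frac{\mathbb E[\Lambda''(Y)Y_\xi Y_\xi^T]}{\lambda^2\delta}\to B\int f_\xi f_\xi^T.\tag{15}$$
These limits account for all terms of
$$W_\xi=\mathbb E[\Lambda'(Y)Y_\xi],\qquad W_{\xi\xi}=\mathbb E[\Lambda''(Y)Y_\xi Y_\xi^T]+\mathbb E[\Lambda'(Y)Y_{\xi\xi}].$$

So far the sign of $\Lambda''(0)$ has not been used. If $B>0$, then $J=\frac B2\|f-f_0-T/B\|^2_{L^2}$ up to a constant. Near a non-degenerate local minimum of $J$, the function $W/(\lambda^2\delta)$ is uniformly convex for small $\delta$, and its gradient at that point tends to 0. So it has a non-degenerate local minimum nearby. A small perturbation makes $\theta^*$ minimal and preserves any finite number of such minima. This proves:

**Theorem 4.1.** *Assume Conditions 1.1, 4.1 and 4.2, and let $\Lambda$ be smooth with polynomially bounded derivatives. Then the first and second $\xi$-derivatives of $W/(\lambda^2\delta)$ converge to those of $J$, uniformly on $U$.*

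*Suppose in addition that $\Lambda''(0)>0$ and that $\|f-f_0-T/B\|_{L^2}^2$ has $k$ non-degenerate local minima among admissible functions of order $r$. Then $W$ has at least $k$ false minima for a non-empty open set of minimal $\theta^*\in\Theta_r$.*

## 5 Recursive ECF for linear Lévy systems with jumps

It remains to choose $P$. Suppose first only that $\kappa_j\Lambda^{(j)}(0)\ne0$ for some $j\ge3$. Take
$$m=j-1,\qquad n=n_P=\varrho=\max(3,m),\qquad \omega=2\pi/3 .$$
The sequence $\cos k\omega$ repeats the pattern $1,-\frac12,-\frac12$. It has mean zero, but all its higher powers have positive mean:
$$a_d=\tfrac13\big(1+2(-\tfrac12)^d\big)>0\qquad(d\ge2).$$

Let $P=\eta/\prod_{i=1}^n(s+x_i)$, where $\eta>0$ is small and the $x_i>0$ are linearly independent over $\mathbb Q$. By (6), $q(t)=\sum_i\alpha_ie^{-x_it}$ with all $\alpha_i\ne0$. Put
$$\lambda=\max_{2\le d\le m}\delta^{d-1}|B_d(\delta)|.$$
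Since $B_m(\delta)$ has a non-zero limit, Condition 4.2 holds along a subsequence, with $\max_d|\beta_d|=1$.

Distinct monomials in the $e^{-x_it}$ have distinct exponents. So $T$ is a sum of exactly
$$r_1=\sum_{d:\ \beta_d\ne0}\binom{n+d-1}d\ \ge\ \frac{n(n+1)}2\ \ge\ 2n=r_0$$
exponentials. Given $r\ge r_1$, let $f_0$ be a sum of $r-r_1$ further decaying exponentials with new exponents. Then $f_0+T/B=f(\xi_0,\cdot)$, where $F(\xi_0)$ has order exactly $r$.

This exact fit minimizes $J$, with Hessian $B\int f_\xi f_\xi^T$. The Hessian is positive definite because the numerator and denominator of $F(\xi_0)$ are coprime. Theorem 4.1 now implies:

**Theorem 5.1.** *Assume Conditions 1.1 and 1.2, and let $\kappa_j\Lambda^{(j)}(0)\ne0$ for some $j\ge3$. Then for every sufficiently large $r$, the criterion $W$ has a false minimum for a non-empty open set of minimal $\theta^*\in\Theta_r$.*

For the ECF criterion (2) this hypothesis holds whenever there are jumps. Indeed,
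$$\Lambda^{(2k+2)}(0)=\sum_l\operatorname{Re}(w_l\psi_l)(-u_l^2)^k .$$
Suppose these numbers vanished for $k=1,\dots,M$. Combining the identities for $k=0,\dots,M$ with the coefficients of $\prod_l(1+x/u_l^2)$ would then give $\Lambda''(0)=0$, whereas $\Lambda''(0)=1$. As all even cumulants are positive, Theorems 2.1 and 5.1 answer our question.

**Corollary 1.** *Assume Condition 1.1. If the Lévy process has jumps, then for any frequencies, any $K_0$ and all sufficiently large $r$, the ODE (3) has an exponentially stable equilibrium with $\theta\ne\theta^*$ for a non-empty open set of minimal $\theta^*\in\Theta_r$.*

*For a symmetric set of frequencies and $K_0=C$, the ECF equation (1) has a unique minimal solution for every $r$ and every minimal $\theta^*\in\Theta_r$ if and only if the process is a Brownian motion.*

Next we lower the order and count the false minima. Consider a target made of well-separated tones,
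$$T_\Omega(t)=\sum_{j=0}^{k}\operatorname{Re}\big(\alpha_je^{(-\tau+i\Omega x_j)t}\big),$$
where $\tau>0$, $0=x_0<x_1<\dots<x_k$ and $\alpha_1,\dots,\alpha_k\ne0$. For a non-empty $I\subset\{1,\dots,k\}$ write
$$f(t)=\sum_{j\in I}\operatorname{Re}\big(\zeta_je^{(-\tau_j+i\Omega x_j)t}\big),$$
with $(\zeta_j,\tau_j)\in\mathbb C^2$ near $(\alpha_j,\tau)$. For large $\Omega$ these are local coordinates on the admissible functions of order $2|I|$.

A product of two exponentials whose frequencies do not cancel has integral $O(1/\Omega)$, and so do its derivatives in these coordinates. Hence, in the $C^2$ sense,
$$\|f-T_\Omega\|^2=\text{const}+\frac12\sum_{j\in I}\|\zeta_je^{-\tau_jt}-\alpha_je^{-\tau t}\|^2+O(1/\Omega).$$
The sum has a non-degenerate minimum at $(\alpha_j,\tau)_{j\in I}$, since $e^{-\tau t}$ and $\alpha_jte^{-\tau t}$ are linearly independent. So for large $\Omega$, each subset $I$ gives its own non-degenerate local minimum. These minima survive multiplication of the target by a non-zero constant, and small perturbations of it in $L^2$.

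Now let $y_1,\dots,y_N>0$ be linearly independent over $\mathbb Q$, and take
$$p(t)=\eta e^{-t}\sum_{j=1}^N\sin\Omega y_jt,\qquad F_0=0 .$$
Then $n_P=2N$ and $\varrho=2$. As $\eta\to0$ with $\Omega$ fixed, we have $Q\to0$. Comparing the parts of (6) with poles in the left half-plane then gives $Q=P+O(\eta^2)$. We consider two cases.

(a) Suppose $\kappa_3\Lambda'''(0)\ne0$. Take $\omega=\pi$, $m=2$ and $\lambda=\delta$. Then $r_0=2N$, and $T$ is a non-zero multiple of $q(2t)^2$. The square of $\sum_j\sin y_jt$ contains $N^2$ positive frequencies, namely $2y_i$ and $|y_i\pm y_j|$ for $i<j$.

(b) Suppose $\kappa_3=0$ and $\kappa_4\Lambda^{(4)}(0)\ne0$. Take $\omega=2\pi/3$, $m=3$ and $\lambda=\delta^2$. Then $r_0=4N$, $\beta_2=0$, and $T$ is a non-zero multiple of $q(t)^3$. The cube of $\sum_j\sin y_jt$ contains the positive frequencies $y_i$, $3y_i$, $|2y_i\pm y_j|$ and $|y_i\pm y_j\pm y_k|$, with distinct indices. None of them cancels; the coefficient of $\sin y_it$ is $\frac34(2N-1)$. Their number is
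$$2N+2N(N-1)+4\binom N3=\frac{2N(N^2+2)}3 .$$

In both cases a model of order $r_0$ can lock onto any $r_0/2$ of these tones. We choose $\Omega$ large, then $\eta$ small, and apply Theorem 4.1.

**Theorem 5.2.** *Assume Conditions 1.1 and 1.2, and let $N\ge1$.*

*(a) If $\kappa_3\Lambda'''(0)\ne0$, then for a non-empty open set of minimal systems of order $r=2N$, the number of false minima is at least*
$$\binom{N^2}N\ge(r/2)^{r/2}.$$

*(b) If $\kappa_3=0$ and $\kappa_4\Lambda^{(4)}(0)\ne0$, then for a non-empty open set of minimal systems of order $r=4N$, the number of false minima is at least*
$$\binom{2N(N^2+2)/3}{2N}\ge(r/7)^r.$$

*In particular, false minima occur for ARMA$(2,2)$ systems in case (a) and for ARMA$(4,4)$ systems in case (b).*

Convexity of the loss gives no protection. For the logistic density $\phi$, which is infinitely divisible, $\ell=-\log\phi$ satisfies $\ell''=2\phi$. Hence $\Lambda''(0)>0$ and $\Lambda^{(4)}(0)=-2\int(\phi')^2\neq0$, so case (b) applies to exact maximum likelihood.

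Finally we turn to Algorithm 2 of [6], in which $G$ is estimated freely. Its associated ODE is
$$\dot\theta=-\big(\operatorname{Re}G^\dagger K^{-1}G\big)^{-1}\operatorname{Re}G^\dagger K^{-1}g(\theta),\qquad\dot G=G(\theta)-G.\tag{16}$$

First let the weight be updated on-line, with $K=K_0\otimes R$ and $\dot R=R(\theta)-R$. This system keeps its form when we pass from $\theta$ to $\xi$ and divide $g$, $G$ and $R$ by $\lambda^2\delta$. Take the systems of case (a) or (b). As in (15), estimates (12) and (13) show that the rescaled functions satisfy
$$R(\xi)\to R_\infty(\xi)=\sigma^2\int f_\xi f_\xi^T,\qquad G(\xi)\to\psi\otimes R_\infty(\xi)\qquad\text{in }C^1(U).$$

Each $g_l$ is the gradient of $\mathbb E\Lambda_l(Y)$, where $\Lambda_l(x)=\psi_le^{iu_lx}/(iu_l)^2$. In both cases Condition 4.2 holds for the real and imaginary parts of $\Lambda_l$, with the same $\lambda$. By Theorem 4.1 the rescaled $g_l$ converge in $C^1(U)$, and $\operatorname{Re}\sum_lw_lg_l\to J_\xi$.

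Every non-degenerate local minimum of $J$ thus gives an equilibrium of the limiting ODE, with $R=R_\infty$ and $G=\psi\otimes R_\infty$. In the variables $(G-\psi\otimes R,\ \xi,\ R)$, the Jacobian there is block triangular, with diagonal blocks $-I$, $-R_\infty^{-1}J_{\xi\xi}$ and $-I$. All its eigenvalues are negative, so the equilibrium and its stability persist under $C^1$-small perturbations.

Second, let $K$ be any fixed positive definite matrix. Suppose that the noise is symmetric with jumps, and that the frequencies are a single pair $\pm u$. Then $\Lambda^{(4)}(0)=-u^2$, so case (b) applies. By symmetry,
$$g(\theta)=\psi\otimes W_\theta,\qquad G(\theta)=\psi\otimes\tilde R,\qquad\tilde R=\mathbb E[\cos(uY)Y_\theta Y_\theta^T].$$
By (15), $\tilde R$ is positive definite at the false minima constructed above. The whole vector $g$ vanishes there. Hence they are equilibria of (16), and the Jacobian is block triangular with diagonal blocks $-\tilde R^{-1}W_{\theta\theta}$ and $-I$. We have shown:

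**Theorem 5.3.** *Assume Condition 1.1, and let $\Lambda$ be given by (2). In each of the following situations, the conclusions of Theorem 5.2 hold for the number of exponentially stable equilibria of (16) with $\theta\ne\theta^*$.*

*(i) The hypothesis of case (a) or (b) holds, and $K=K_0\otimes R$ with $\dot R=R(\theta)-R$.*

*(ii) The noise is symmetric with jumps, the frequencies are $\pm u$, and $K$ is any fixed positive definite matrix. Here case (b) applies, and $g(\theta)=0$ at each of the false equilibria.*

*Remark:*

These results concern the asymptotic equations and the associated ODEs. They are consistent with the conditional theorems of [6], and show that the attraction hypothesis there (Condition 1.5) is a real restriction on the working domain. A small relative error in the transfer function does not rule out a false lock: by (12), the false minima of Theorem 5.2 satisfy $\sum_{k\ge1}|c_k|=O(\eta)$, which can be made arbitrarily small.

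Our examples have poles near the unit circle and nearly cancelling pole–zero pairs, and we do not estimate the size of the false basins. We also leave open whether the orders 2 and 4 are the smallest possible, and whether Theorem 5.3(ii) extends to several pairs of frequencies with a fixed $K$.
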